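# ADAPTIVE EXTREME QUANTILE ESTIMATION FOR WEIBULL TAIL-DISTRIBUTIONS: A CHI-SQUARE LAW AND A GAIN OVER THE ORACLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Diebolt, Gardes, Girard and Guillou (2008b) choose the number of order statistics in a Weibull-tail quantile estimator by minimizing an estimate of its asymptotic mean squared error. We determine what this rule selects. It locates the last sign change of the estimated bias, exceeds the optimal number by a factor of order $\log n$, and has a chi-square limit law. For exact Weibull data the limit is the arcsine law. Nevertheless, if the second-order parameter is below $-1/2$, the rule eventually gives a smaller mean squared error than every deterministic choice. For absolute Gaussian and Gamma data, it inflates the variance by the constant $(1+8\log 2)/\sqrt{8\pi}\approx1.31$.*

## 1 Introduction

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent positive observations from a Weibull tail-distribution:
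$$1-F(x)=e^{-H(x)},\qquad H^{-1}(y)=y^\theta\ell(y),$$
with $\theta>0$ and $\ell$ slowly varying. The target is the quantile $x_{p_n}=H^{-1}(y_*)$, where $y_*=\log(1/p_n)$. Write
$$L=\log n,\quad y_k=\log(n/k),\quad \tau_k=y_*/y_k,\quad Z_j=jy_j\log(X_{n-j+1,n}/X_{n-j,n}).$$
Combining the extrapolation formula of Beirlant et al. (1996) with the estimator of $\theta$ of Diebolt et al. (2008a) gives
$$\widetilde x_{p_n}(k)=X_{n-k+1,n}\,\tau_k^{\widetilde\theta_k},\qquad \widetilde\theta_k=\frac1k\sum_{j\le k}Z_j .$$

To choose $k$, Diebolt et al. (2008b) regress $Z_1,\dots,Z_k$ on $x_j=y_k/y_j$ by least squares. Let $\widehat\theta_k$ be the intercept, $\widehat b_k$ the slope and $\bar x_k$ the mean of the $x_j$. Put
$$K_\rho(t)=\int_1^tv^{\rho-1}dv,\qquad D_k=\bar x_k\log\tau_k-K_{-1}(\tau_k).$$
Their bias-reduced estimator, with the canonical exponent $-1$, is $\widehat x_{p_n}(k)=\widetilde x_{p_n}(k)\exp(-\widehat b_kD_k)$. Their selection rule is
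$$\widehat k_n\in\mathop{\rm argmin}_{4\le k\le N_n}\widehat A(k),\qquad \widehat A(k)=\widehat\theta_k^{\,2}\,\frac{\log^2\tau_k}{k}+\widehat b_k^{\,2}D_k^2. \tag{1}$$
The search limits are ours, and Proposition 2 shows why an upper one is needed. Their simulations show a small bias and an inflated variance, but no result on $\widehat k_n$ is proved. We ask what $\widehat k_n$ estimates, and what is gained or lost by using it.

Rule (1) is modeled on the one of Matthys et al. (2004) for heavy tails. In that setting the optimal sample fraction can be estimated consistently (Drees and Kaufmann, 1998); see Belzile and Davison (2026) for a survey. For Weibull tails, Asimit et al. (2010) pointed out that there is no optimal fraction in the usual sense, and El Methni and Girard (2024) proposed a different data-driven method. The closest work in spirit is Drees et al. (2020), on a minimum distance rule for Pareto tails. Their limit law is given implicitly as a minimizer, and the loss of efficiency is evaluated by simulation. To our knowledge, no limit law or risk expansion is known for (1). We obtain both, with explicit constants.

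The rule examines all values of $k$ at once, so we use a differentiable version of the second-order condition.

**Assumption $(R'(\rho))$.** *The function $\ell$ is positive and $C^2$ on $(0,\infty)$. The function $b(y)=y\ell'(y)/\ell(y)$ is bounded, exceeds $-\theta$, and tends to $0$ at infinity. Moreover, $|b'|$ is regularly varying with index $\rho-1$, where $\rho<0$.*

By Karamata's theorem $yb'(y)\sim\rho b(y)$, and condition $(R_\ell(b,\rho))$ of Diebolt et al. (2008b) follows. We also assume
$$y_*/L\to\tau\in(1,\infty),\qquad N_n/n\to0,\qquad \log N_n/\log L\to\infty. \tag{2}$$
For instance, one may take $p_n=n^{-\tau}$ and $N_n=\lfloor n/\log n\rfloor$.

The results are stated in Section 2, illustrated in Section 3 and proved in Section 4. The appendix computes two moments of a Bessel functional.

## 2 The adaptive extreme quantile estimator

Let $k_n^*=\max\{k\le N_n:\widehat b_{k-1}\widehat b_k\le0\}$ be the last sign change of the slope. Under $(R'(\rho))$, set
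$$m_n=\Big(\frac{\theta}{b'(L)}\Big)^2\sim\Big(\frac{\theta L}{\rho\,b(L)}\Big)^2 .$$

**Theorem 1.** *Assume (2).*

*(i) Under $(R'(\rho))$, $\ \widehat k_n/m_n\overset{d}{\to}\chi^2_1$.*

*(ii) If $\ell$ is constant, $\widehat k_n/N_n$ converges in distribution to the arcsine law on $[0,1]$.*

*In both cases, $\widehat k_n/k_n^*\to1$ in probability.*

To describe the estimator, write ${\rm err}(k)=\log(\widetilde x_{p_n}(k)/x_{p_n})$ and $\mu_\rho(t)=\log t-K_\rho(t)$. Define
$$\gamma(y)=\int_y^{y_*}\frac{b(y)-b(v)}v\,dv,\qquad \gamma_n=\gamma(\log(n/m_n))\sim\mu_\rho(\tau)\,b(L).$$
Let $R$ be a Brownian motion started at $1$, let $T$ be its first zero, and put
$$\Xi_s=2-R_s+\log s+\int_0^s\frac{R_v-1}v\,dv .$$

**Theorem 2.** *Under $(R'(\rho))$ and (2),*
$$\Big(\frac{\widehat k_n}{m_n},\ \frac{{\rm err}(\widehat k_n)-\gamma_n}{b'(L)\log\tau}\Big)\overset{d}{\longrightarrow}\Big(\frac1T,\ \Xi_T\Big),\qquad\text{and}\quad\mathbb E\,\Xi_T=+\infty .$$
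*The same limit, with the same centering, holds for $\widehat x_{p_n}(\widehat k_n)$.*

Thus the bias correction is asymptotically inactive at $\widehat k_n$.

Our benchmark is the oracle $k_n^{opt}$, the deterministic $k\in[4,N_n]$ minimizing the exact mean squared error $\mathbb E\,{\rm err}(k)^2$.

**Proposition 1.** *Assume $(R'(\rho))$ and (2), and let $\nu_n=2|\rho|\mu_\rho(\tau)\log(\tau)\,b^2(L)/L$. Then*
$$k_n^{opt}\sim\frac{\theta^2\log^2\tau}{\nu_n},\qquad {\rm Var}\,{\rm err}(k_n^{opt})\sim\nu_n,\qquad \mathbb E\,{\rm err}(k_n^{opt})^2=\gamma_n^2-(1+o(1))\nu_n\log L .$$

This is a second-order optimum, since the variance there is negligible against the squared bias. As $m_n\asymp Lk_n^{opt}$, the rule overshoots it by a factor of order $\log n$. Our main result is that the rule still does better.

**Theorem 3.** *Assume (2) and $(R'(\rho))$ with $\rho<-1/2$. Then*

*(i)*
$$\frac{{\rm Var}\,{\rm err}(\widehat k_n)}{{\rm Var}\,{\rm err}(k_n^{opt})}\longrightarrow\frac{1+8\log2}{\sqrt{8\pi}}\cdot\frac{|\rho|\,\mu_{-1}(\tau)}{\mu_\rho(\tau)},$$

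*(ii)*
$$\frac{\mathbb E\,{\rm err}(\widehat k_n)^2}{\min_{4\le k\le N_n}\mathbb E\,{\rm err}(k)^2}=1-\Big(\frac{2|\rho|\log\tau}{\mu_\rho(\tau)}+o(1)\Big)\frac{\log\log n}{\log n}.$$

**Remark 1.** The gain comes from optional stopping. In the time $s=m_n/k$, the slope behaves like a multiple of $R_s$, and the main part of $\Xi_s$ is $\int_1^sR_v\,dv/v$. Stopping this integral at $T$ preserves its mean $\log s$, but lowers the order of its variance from $s$ to $\sqrt s$. The rule thereby combines the bias of $k\asymp b^{-2}(L)$ with the variance of $k\asymp Lb^{-2}(L)$. This variance is produced by samples of total probability of order $1/L$, so it cannot be read from Theorem 2.

**Remark 2.** The slope estimates $-\rho b(L)$ rather than $b(L)$. If $k$ is deterministic and $\sqrt k\,b(L)/L\to\lambda\ne0$, Lemma 2 below gives
$$\sqrt k(\widehat\theta_k-\theta)/L\overset{d}{\to}\mathcal N((1+\rho)\lambda,\theta^2).$$
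In this regime, the centered limit stated in Diebolt et al. (2008a) and used in Diebolt et al. (2008b) therefore requires $\rho=-1$. Our proofs do not use it.

Finally, an unrestricted search leaves the tail, because the deterministic factor $D_k$ changes sign near $k=n$.

**Proposition 2.** *Assume $(R'(\rho))$, with $b$ strictly monotone on $(0,\infty)$, and $y_*/L\to\tau\in(1,\infty)$. If $N_n=n-1$, then $\widehat k_n/n\to1$ in probability.*

## 3 Examples

For the Gamma distribution with shape $\alpha\ne1$ and unit scale,
$$H(x)=x+(1-\alpha)\log x+O(1),\qquad H'(x)=1+O(1/x),\qquad H''(x)=O(x^{-2}).$$
Since $\theta+b(H(x))=H(x)/(xH'(x))$, we get $b'(y)\sim(\alpha-1)y^{-2}\log y$, and $b$ is bounded near $0$. The absolute Gaussian case follows from $\alpha=1/2$ by taking a square root. For the class $\mathcal D(\alpha,\beta)$ of Diebolt et al. (2008a), $H^{-1}(y)=y^{1/\alpha}(1+y^{-\beta})$ and $b(y)=-\beta/(1+y^\beta)$.

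| Distribution | $\rho$ | Equivalent of $m_n$ | Theorem 3 applies |
|---|---|---|---|
| $\lvert\mathcal N(0,1)\rvert$ | $-1$ | $4L^4/\log^2L$ | yes |
| Gamma, $\alpha\neq1$ | $-1$ | $L^4/((1-\alpha)\log L)^2$ | yes |
| $\mathcal D(\alpha,\beta)$ | $-\beta$ | $L^{2+2\beta}/(\alpha^2\beta^4)$ | if $\beta>1/2$ |

In the first two rows, the variance ratio tends to $(1+8\log2)/\sqrt{8\pi}$ for every $\tau$. The moment asymptotics for $\rho\ge-1/2$ remain open. All these approximations are logarithmic in $n$. For $n=500$ the equivalent in the first row is about $1800$, so we claim no gain at such sample sizes.

## 4 Proofs

We drop the index $n$ from $m_n$, $N_n$, $\widehat k_n$ and $k_n^*$, and take $n$ large. The letters $c,C$ denote positive constants, and $\omega\ge1$ a power of $\log L$; they may change from line to line. An event is *negligible* if its probability is $O(L^{-q})$ for all $q$.

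Fix $0<\delta<\min(|\rho|,1)$, with $\delta>1/2$ if $\rho<-1/2$. If $\ell$ is constant, take $\delta=1/2$ and disregard everything involving $m$. Put
$$k_-=\lceil L^{2\delta}\rceil,\qquad k_+=\lceil mL\rceil,\qquad \Lambda=L\mu_{-1}(\tau)/\log\tau .$$
Note that $m=L^{2+2|\rho|+o(1)}$, so that $m/k_-\gg\Lambda^2$ and $k_+<N$.

**The slope.** For a given $k$, let $l_j=\log(k/j)$ and $u_j=y_k(1-x_j)=l_j/(1+l_j/y_k)$. Let $\bar u_k\in(0,1]$ and $V_k$ be the empirical mean and variance of $u_1,\dots,u_k$. Summation by parts gives
$$\widehat b_k=-\frac{y_kS_k}{kV_k},\qquad S_k:=\sum_{j\le k}(u_j-\bar u_k)Z_j=\sum_{j<k}w_{jk}(\widetilde\theta_j-\widetilde\theta_k), \tag{3}$$
where
$$w_{jk}=\frac{j\log(1+1/j)\,y_k^2}{y_jy_{j+1}}\in(0,1],\qquad 1-w_{jk}\le\frac1j+\frac{2l_j}{y_k}. \tag{4}$$
Since $w_{jk}/y_k^2$ does not depend on $k$ and $\sum_{j<k}w_{jk}=k\bar u_k$,
$$S_k=(y_k/y_{k-1})^2S_{k-1}-\bar u_k(Z_k-\widetilde\theta_{k-1}). \tag{5}$$

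Let $Q=\log H^{-1}$, $a(y)=yQ'(y)=\theta+b(y)$, $\bar a_k=k^{-1}\sum_{j\le k}a(y_j)$ and $e_k=\widetilde\theta_k-\bar a_k$. By regular variation, $(a(y_j)-a(y_k))/b'(y_k)$ is $O(l_j)$, and equals $l_j+o(1)$ for bounded $l_j$. The same holds for $u_j$. The empirical law of the $l_j$ tends to the standard exponential law, with all its moments. Hence, uniformly for $k_-\le k\le N$,
$$V_k\to1,\qquad \bar a_k-a(y_k)\sim b'(y_k),\qquad \sum_{j<k}w_{jk}(\bar a_j-\bar a_k)\sim kb'(y_k). \tag{6}$$
The last two expressions vanish if $\ell$ is constant.

**The coupling.** By Rényi's representation, $\log X_{n-k+1,n}=Q(E_k)$, where $E_k=\sum_{j=k}^nf_j/j$ and the $f_j$ are independent standard exponential variables. In particular,
$${\rm err}(k)=\gamma(y_k)+(\bar a_k-a(y_k)+e_k)\log\tau_k+Q(E_k)-Q(y_k),\qquad \gamma'(y)=b'(y)\log(y_*/y). \tag{7}$$
Let $\Sigma_k=\sum_{j\le k}(f_j-1)$. By Komlós et al. (1976), there is a standard Brownian motion $W$ such that
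$$\mathbb P\Big(\max_{j\le k}|\Sigma_j-W_j|>C\log k+x\Big)\le Ce^{-cx}\qquad\text{for all }k\ge1,\ x>0 .$$
Define
$$B_t=\int_0^t\frac{W_v}v\,dv-W_t=\int_0^t(\log(t/v)-1)\,dW_v,\qquad R_s=1+\frac\theta{b'(L)}\frac{B_{m/s}}{m/s}.$$
Computing covariances shows that $B$ is again a standard Brownian motion. This fact is classical (see Jeulin and Yor, 1990), and the same functional appears in Drees et al. (2020). By time inversion, $R$ is a Brownian motion started at $1$. Differentiating $(B_t+W_t)/t$ shows that it equals $\int_t^\infty B_vv^{-2}dv$. Therefore
$$\frac\theta{b'(L)}\frac{W_t}t=\Xi_s-1-\log s,\qquad s=m/t. \tag{8}$$

Let $\lambda_k=\log^2(kL)$. Let $\Omega_n$ be the event on which $\int_0^1|W_t|\,dt/t\le\lambda_1$, $\inf_{s\le1/L}R_s>0$ and, for all $k\le n$,
$$\max\Big(f_k,\ \sqrt k\,|E_k-y_k|,\ |W_k|/\sqrt k,\ \sup_{k-1\le t\le k}|\Sigma_k-W_t|\Big)\le\lambda_k .$$
By the coupling, Bernstein's inequality and Gaussian tail bounds, the $k$th condition fails with probability at most $Ce^{-c\lambda_k}$. Hence $\Omega_n^c$ is negligible. All estimates stated on $\Omega_n$ are deterministic and uniform in $k$. Comparing the sum with the integral gives, on $\Omega_n$,
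$$\sum_{j\le k}(W_j/j-W_k/k)=B_t+O(\lambda_k^2),\qquad 1\le k-1\le t\le k. \tag{9}$$

**Lemma 1.** *Assume (2), and either $(R'(\rho))$ or $\ell$ constant. Let $r_k=Z_k-a(y_k)f_k$ and $\bar f_k=k^{-1}\sum_{j\le k}f_j$. On $\Omega_n$, for $k\le N$:*

*(i) $|r_k|\le Cf_k(|E_k-y_k|+|E_{k+1}-y_k|)/y_k$ and $|e_k|\le C\lambda_k^2/\sqrt k$;*

*(ii) $\widehat A(k)\ge c\,\widetilde\theta_k^2/k$ and $\widetilde\theta_k\ge\theta\bar f_k/2$;*

*(iii) if $k\ge k_-$, then $\widehat A(k)\sim\theta^2\log^2(\tau_k)/k+\mu_{-1}^2(\tau_k)\,y_k^2S_k^2/k^2$;*

*(iv) if $S_{k-1}S_k\le0$, then $|S_k|\le C\lambda_k$.*

*In addition, $\mathbb E\max_{k\le N}{\rm err}(k)^4\le L^C$.*

**Proof.** We have $Z_k=f_ky_kQ'(v)$ for some $v\in[E_{k+1},E_k]$. Here $v\sim y_k$ uniformly, and $Q''(y)=O(y^{-2})$. This bounds $r_k$ and gives $\theta f_k/2\le Z_k\le Cf_k$. As $a$ is eventually monotone, summation by parts gives $|\sum_{j\le k}a(y_j)(f_j-1)|\le C\lambda_k\sqrt k$. This proves (i).

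Since $\bar x_k=1-\bar u_k/y_k$, we have $D_k\sim\mu_{-1}(\tau_k)\asymp\log\tau_k\ge c$. Then (ii) follows from $\widetilde\theta_k=\widehat\theta_k+\bar x_k\widehat b_k$. For (iii), use in addition (3), (6), the uniform convergence $\widetilde\theta_k\to\theta$, and $|\widehat b_k|/k\le k^{-1/2}(k^{-1}+\widehat b_k^2)$. Part (iv) follows from (5).

Finally, since $a$ is bounded, on the whole probability space
$$|{\rm err}(k)|\le L^C\big(1+\max_{j\le n}f_j\big)\big(1+1/E_{N+1}\big).$$
The inequality $E_{N+1}\ge n^{-1}\sum_{n/2<j\le n}f_j$ gives the moment bound. ∎

By this last bound, negligible events do not affect the first two moments below. Define
$$s_k=\frac mk,\qquad \widehat R_k=\frac{S_k}{kb'(L)},\qquad \mathcal C_k=\frac{m\widehat A(k)}{\theta^2\log^2\tau},\qquad Y_k=\frac{{\rm err}(k)-\gamma_n}{b'(L)\log\tau},$$
and write $\widehat s=s_{\widehat k}$.

**Lemma 2.** *Assume $(R'(\rho))$ and (2). There are positive $\epsilon_n\to0$ and $\eta_n=\omega L^{-\delta}$ such that (i)–(iii) hold on $\Omega_n$, with $\phi(s)=\epsilon_n+\eta_n\sqrt s$.*

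*(i) If $m/k_+\le s\le m/k_-$, then $|\widehat R_{\lceil m/s\rceil}-R_s|<\phi(s)$.*

*(ii) If $k_-\le k\le k_+$ and $s=s_k$, then*
$$\mathcal C_k\sim s+\Lambda^2\widehat R_k^2=s\Big(1+\frac{\Lambda^2S_k^2}{\theta^2k}\Big),\qquad Y_k=\Xi_s+o\big(1+|\log s|+\sqrt s+|\Xi_s|\big).$$

*(iii) If $k_+\le k\le N$, then $S_k\sim kb'(y_k)$, $\ {\rm err}(k)=\gamma(y_k)+(1+o(1))b'(y_k)\log\tau_k$, and*
$$\mathcal C_k\ge(1-o(1))\Lambda^2b^2(y_k)/b^2(L)\ge(1-o(1))\Lambda^2 .$$
*Also, $\mathcal C_{k_+}\sim\Lambda^2$.*

*(iv) The event $\Omega_n\cap\{\widehat k<k_-\}$ has probability $O(b^4(L))$, and $|{\rm err}(\widehat k)|\le C$ on it.*

**Proof.** For $j\le k_+$ we have $y_j=L+O(\log L)$ and $|b(y_j)|\le L^{-\delta}$. Lemma 1(i) and summation by parts give
$$je_j=\theta W_j+O\big(\omega(1+L^{-\delta}\sqrt j)\big).$$
With (4) and (9), it follows that for $k_-\le k\le k_+$ and $k-1\le t\le k$,
$$\sum_{j<k}w_{jk}(e_j-e_k)=\theta B_t+O(\omega L^{-\delta}\sqrt k).$$
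Adding the deterministic part from (6) proves (i). Part (ii) follows from Lemma 1(iii), from (6)–(8), and from $|Q(E_k)-Q(y_k)|\le C\lambda_k/(y_k\sqrt k)$.

For $k\ge k_+$, Potter's bounds give $|b'(y_k)|\ge|b'(L)|/2$. Hence $\lambda_k^2/\sqrt k=o(|b'(y_k)|)$. By Lemma 1(i), the random terms in (3) and (7) are then of smaller order than the terms in (6). Lemma 1(iii) completes the proof of (iii).

If $\widehat k=k<k_-$, then $\widehat A(k)\le\widehat A(k_+)\le Cb^2(L)$. By Lemma 1(ii), $\widetilde\theta_k$ and $\bar f_k$ are at most $C|b(L)|\sqrt k=o(1)$. In particular ${\rm err}(k)$ is bounded. Since $\mathbb P(\bar f_k\le x)\le(kx)^k/k!\le(ex)^k$, the probability in (iv) is at most
$$\sum_{4\le k<k_-}\big(C|b(L)|\sqrt k\big)^k=O(b^4(L)).\qquad∎$$

**Proof of Theorem 1.** (i) Let $\sigma_1=\inf\{s:R_s=-\phi(s)\}$. Brownian motion takes negative values immediately after $T$, so $\sigma_1=T+o_{\mathbb P}(1)$.

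On $\Omega_n\cap\{\sigma_1\le L^{2\delta}\}$, Lemma 2 gives $\widehat R_{\lceil m/\sigma_1\rceil}<0<\widehat R_{k_+}$, and there is no sign change beyond $k_+$. Hence $m/\sigma_1\le k^*\le k_+$. By Lemma 1(iv),
$$\Lambda^2S_{k^*}^2/k^*\le\omega L^{2+2\delta}/m\to0 .$$
Therefore
$$\mathcal C_{\widehat k}\le\mathcal C_{k^*}\le(1+o(1))\sigma_1\qquad\text{on }\Omega_n\cap\{\sigma_1\le L^{2\delta}\}. \tag{10}$$

By Lemma 2(iii) and (iv), $k_-\le\widehat k\le k_+$ with probability tending to one. For both $k=\widehat k$ and $k=k^*$, we obtain
$$s_k+\Lambda^2\widehat R_k^2\le T+o_{\mathbb P}(1).$$
Lemma 2(i) then gives $R_{s_k}=o_{\mathbb P}(1)$. As $R$ is continuous and positive before $T$,
$$s_k=T+o_{\mathbb P}(1),\qquad\Lambda\widehat R_k=o_{\mathbb P}(1). \tag{11}$$
The result follows because $1/T$ has the $\chi_1^2$ distribution.

(ii) For a sequence $(z_j)$, let $\|z_j\|=N^{-1/4}\max_{j\le N}j^{3/4}|z_j|$. By scaling, $\|W_j/j\|=O_{\mathbb P}(1)$. Lemma 1(i) and the Cauchy–Schwarz inequality give $\mathbb E[|r_j|;\Omega_n]\le C/(y_N\sqrt j)$. Thus, on $\Omega_n$,
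$$\|e_j-\theta W_j/j\|\le N^{-1/4}\Big(\theta\lambda_N+\sum_{j\le N}j^{-1/4}|r_j|\Big)=o_{\mathbb P}(1).$$
By (3), (4) and (9), $\max_{k\le N}|S_k-\theta B_k|=o_{\mathbb P}(\sqrt N)$.

Let $g$ be the last zero of $B$ in $[0,N]$, so that $g/N$ has the arcsine law. The process $B$ takes both signs in every left neighborhood of $g$, and has no zero in $(g,N]$. By scaling, $k^*/g\to1$ in probability. Lemma 1(iii) and (iv) give
$$\widehat A(k^*)=(1+o_{\mathbb P}(1))\,\theta^2\log^2(\tau_N)/g .$$
Fix $\varepsilon>0$. With probability tending to one, $\widehat A(k)>\widehat A(k^*)$ throughout the following ranges.

- For $k\ge(1+\varepsilon)g$, because $|S_k|$ is uniformly of order $\sqrt N$ there and $y_N\to\infty$.
- For $k_-\le k\le(1-\varepsilon)g$, by Lemma 1(iii), because $\log^2(\tau_k)/k$ is decreasing.
- For $k<k_-$, by Lemma 1(ii), because $\inf_k\bar f_k>0$ almost surely.

Hence $\widehat k/g\to1$ in probability. ∎

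**Proof of Theorem 2.** The convergence follows from (11) and Lemma 2(ii). By (3) and (11), $\widehat b_{\widehat k}D_{\widehat k}=o_{\mathbb P}(b'(L))$, which gives the statement on $\widehat x_{p_n}$. Finally,
$$\Xi_s=2-R_s+\log(s\wedge1)+\int_0^{s\wedge1}\frac{R_v-1}v\,dv+\int_1^{s\vee1}\frac{R_v}v\,dv. \tag{12}$$
At $s=T$, the last term is nonnegative and has mean $\int_1^\infty\mathbb ER_{v\wedge T}\,dv/v=\infty$. The other terms are integrable. ∎

**Proof of Proposition 1.** For $k\le k_+$, (7) and Lemma 1 show that ${\rm err}(k)$ differs from
$$\gamma(y_k)+(\bar a_k-a(y_k))\log\tau_k+\frac{\log\tau_k}k\sum_{j\le k}a(y_j)(f_j-1)$$
by a variable whose root mean square is at most $\omega/(L\sqrt k)$. Hence ${\rm Var}\,{\rm err}(k)\sim\theta^2\log^2(\tau)/k$ uniformly. For $k<k_-$, this is much larger than $b^2(L)$.

Let $k^\circ=\theta^2\log^2(\tau)/\nu_n$ and $\gamma^\circ=\gamma(\log(n/k^\circ))+b'(L)\log\tau$. We have $-2\gamma_nb'(L)\log\tau\sim\nu_n$ and $|b(L)|\omega/(L\sqrt k)=o(\nu_n+1/k)$. By (6) and (7), uniformly for $k_-\le k\le k_+$,
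$$\mathbb E\,{\rm err}(k)^2=(\gamma^\circ)^2+\nu_n\Big\{(1+o(1))\log\frac k{k^\circ}+(1+o(1))\frac{k^\circ}k+o(1)\Big\}.$$
The minimum over this range is attained at some $k\sim k^\circ$ and equals $(\gamma^\circ)^2+O(\nu_n)$.

For $k>k_+$, Lemma 2(iii) and the formula for $\gamma'$ give, on $\Omega_n$,
$$|{\rm err}(k)|\ge|\gamma(y_k+2)|\ge|\gamma(y_{k_+}+2)| .$$
The square of the last term exceeds $(\gamma^\circ)^2$ by at least $c\nu_n\log L$. Thus $k_n^{opt}\sim k^\circ$. To conclude, note that $\gamma_n^2-(\gamma^\circ)^2\sim\nu_n\log(m/k^\circ)\sim\nu_n\log L$. ∎

Theorem 3 depends on the rare samples with $T\asymp L^2$. On them, one sign change need not bring $S_k$ close enough to zero. The next lemma waits for many sign changes and shows that the delay is small.

**Lemma 3.** *Under the assumptions of Theorem 3, there is a stopping time $\sigma$ of $R$, with $T\wedge\Lambda^2\le\sigma\le\Lambda^2$, such that:*

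*(i) $\mathcal C_{\widehat k}\le(1+o(1))\sigma$ on an event $\Omega_n'\subset\Omega_n$ with negligible complement;*

*(ii) $\Delta=\sigma-(T\wedge\Lambda^2)$ satisfies $\sup_{t>0}\sqrt t\,\mathbb P(\Delta>t)\to0$.*

**Proof.** Let $J=\lceil\sqrt L\rceil$, $\sigma_0=T$ and $\sigma_i=\inf\{s>\sigma_{i-1}:R_s=(-1)^i\phi(s)\}$. Set $\sigma=\sigma_1$ if $\sigma_1\le L^{2\delta}$, and $\sigma=\sigma_{2J+1}\wedge\Lambda^2$ otherwise.

(i) Call $k\in(k_-,k_+]$ a *descent* if $E_k\le y_k+1$ and $S_{k-1}>0\ge S_k$. The first condition always holds on $\Omega_n$. Given $E_1,\dots,E_k$, the distribution function of $E_{k+1}$ is $\{(1-e^{-x})/(1-e^{-E_k})\}^{n-k}$ on $(0,E_k)$. If $E_k\le y_k+1$, the conditional hazard rate of $Z_k$ at the point $ky_k(Q(E_k)-Q(x))$ is therefore
$$\frac{(n-k)\,x}{(e^x-1)\,ky_k\,a(x)}\ge c_0>0,$$
because $x/(e^x-1)$ is decreasing and $a$ is bounded.

By (5), a descent occurs when $Z_k$ reaches a level determined by $E_1,\dots,E_k$, and $|S_k|$ is then at most the overshoot. For $h=\log^2(L)/J$, the variable
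$$\pi_k=\mathbf 1\{k\text{ is not a descent}\}+e^{c_0h}\,\mathbf 1\{k\text{ is a descent and }|S_k|>h\}$$
thus has conditional mean at most $1$. Products of consecutive $\pi_k$ are nonnegative supermartingales. Apply the maximal inequality from each starting index. Outside an event of probability at most $k_+e^{-c_0\log^2L}$, every interval containing $J$ descents contains one with $|S_k|\le h$. Removing this negligible event from $\Omega_n$ defines $\Omega_n'$.

If $\sigma=\Lambda^2$, (i) follows from $\mathcal C_{k_+}\sim\Lambda^2$. If $\sigma_1\le L^{2\delta}$, it is (10). Otherwise, by Lemma 2(i), $S_k$ alternates in sign along the indices $\lceil m/\sigma_i\rceil$, $1\le i\le2J+1$. There are then $J$ descents with $s_k\le\sigma$, and one of them has $|S_k|\le h$. For this index,
$$\Lambda^2S_k^2/k\le\Lambda^4h^2/m\le\omega Lb^2(L)\to0,$$
since $\rho<-1/2$. Lemma 2(ii) gives (i).

(ii) Consider the square integrable martingale
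$$M_s=\sum_{i\ge1}(-1)^{i-1}\big(R_{s\wedge\sigma\wedge\sigma_i}-R_{s\wedge\sigma\wedge\sigma_{i-1}}\big),$$
whose total quadratic variation is $\Delta$. Each summand is at least $-2\phi(\sigma)$. If $\sigma_1\le L^{2\delta}$, there is one nonzero summand. Otherwise there are at most $3J$, and $\phi(\sigma)\le2\eta_n\sqrt\sigma$. Hence
$$\mathbb E|M_\infty|=2\mathbb EM_\infty^-\le4\epsilon_n+24J\eta_n\,\mathbb E\sqrt\sigma .$$
The weak-type inequality for the square function (Burkholder, 1973) gives
$$\sqrt t\,\mathbb P(\Delta>t)\le3\,\mathbb E|M_\infty| .$$
Since $\mathbb P(T>t)\le t^{-1/2}$ and $\sigma\le\Lambda^2$, integration yields $\mathbb E\sqrt\sigma\le C(1+\mathbb E|M_\infty|)\log L$. As $\delta>1/2$, we have $J\eta_n\log L\to0$. It follows that $\mathbb E|M_\infty|\to0$. ∎

**Proof of Theorem 3.** Let $\Omega_n''=\Omega_n'\cap\{\widehat k\ge k_-\}$ and $Y=Y_{\widehat k}\mathbf 1_{\Omega_n''}$. By Lemma 2(iv) and $Lb^2(L)\to0$,
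$$1-\mathbb P(\Omega_n'')=o(1/L),\qquad\mathbb E|Y_{\widehat k}-Y|=o(1),\qquad\mathbb E(Y_{\widehat k}-Y)^2=o(L).$$
We shall prove that
$$\mathbb EY\sim2\log L,\qquad\mathbb EY^2\sim\frac{1+8\log2}{\sqrt{2\pi}}\,\Lambda. \tag{13}$$

*Step 1: a moment bound.* Let $T'=1\wedge\inf\{s:R_s=3/4\}$. We claim that
$$|Y|\le C\Big(1+|\log T'|+\sqrt\sigma+\sup_{s\le2\sigma}|R_s|+\int_0^1\frac{|R_v-1|}v\,dv+\int_1^{(2\sigma)\vee1}\frac{|R_v|}v\,dv\Big). \tag{14}$$
If $\widehat k>k_+$, Lemmas 2(iii) and 3(i) give $\sigma\ge\Lambda^2/2$ and $b(y_{\widehat k})\sim b(L)$. Then $y_{\widehat k}\sim L$, so $|Y|\le CL\le C\sqrt\sigma$.

If $\widehat k\le k_+$, then $\widehat s\le2\sigma$. By Lemma 2(ii) and (12), it only remains to bound $|\log\widehat s|$ when $\widehat s<T'$. In that case $\widehat R_{\widehat k}\ge3/4-o(1)$, so $\sigma\ge\Lambda^2/2$ and $|\log\widehat s|\le\log(2L)\le\sqrt\sigma$. This proves (14).

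Lemma 3(ii) gives $\mathbb P(\sigma>v)\le Cv^{-1/2}$, and so $\mathbb E(v\wedge2\sigma)^2\le Cv^{3/2}$. By the Burkholder–Davis–Gundy inequality,
$$\Big(\mathbb E\sup_{s\le v\wedge2\sigma}R_s^4\Big)^{1/4}\le Cv^{3/8},\qquad v\ge1 .$$
The variables $\log T'$ and $\int_0^1|R_v-1|\,dv/v$ have all moments. Minkowski's inequality in (14) now yields
$$\mathbb E[Y^4;\sigma\le t]\le Ct^{3/2},\qquad t\ge1. \tag{15}$$
With $G_t=\{t/e<\sigma\le t\}$, Hölder's inequality gives
$$\mathbb E[|Y|^q;G_t]\le Ct^{(q-1)/2},\qquad q=1,2. \tag{16}$$

*Step 2: the contribution of one scale.* Let $\mathbf B$ be a standard Brownian motion in $\mathbb R^3$, and put
$$\xi_t=\frac1{\sqrt t}\int_0^\infty\frac{|\mathbf B_{tw}|}{w(1+w)^2}\,dw .$$
By scaling, each $\xi_t$ has the law of $\xi:=\xi_1$. Let $t=\Lambda^2e^{-i}\to\infty$, where the integer $i\ge0$ is either fixed or tends to infinity, and let $\kappa=\lim e^{-i}$. We show that, for $q=1,2$,
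$$t^{(1-q)/2}\,\mathbb E[Y^q;G_t]\to\frac{\mathbb E\xi^q}{\sqrt{2\pi}}\int_{1/e}^1z^{(q-3)/2}(1-\sqrt{\kappa z})\,dz. \tag{17}$$

The density of $T$ is $(2\pi v^3)^{-1/2}e^{-1/(2v)}$. Hence $G'=\{t/e<T\wedge\Lambda^2\le t\}$ has probability of order $t^{-1/2}$, and Lemma 3(ii) gives $\mathbb P(G_t\triangle G')=o(t^{-1/2})$. We work under $\mathbb P'=\mathbb P(\cdot\mid G')$. Then $\mathbb P'(\Omega_n'')\to1$, and Lemma 3 gives
$$\mathcal C_{\widehat k}\le(1+o_{\mathbb P'}(1))(T\wedge\Lambda^2). \tag{18}$$

Given $T$, the path $(R_s)_{s\le T}$ is a three-dimensional Bessel bridge from $1$ to $0$ (Williams, 1974). After $T$ it is an independent Brownian motion. Taking $\mathbf B$ independent of $T$ and a unit vector $\mathbf e$, we may write
$$R_s=(1-s/T)\,\mathcal R\Big(\frac s{1-s/T}\Big)\quad(s<T),\qquad\mathcal R(v)=|\mathbf e+\mathbf B_v|. \tag{19}$$
The minimum $U$ of $\mathcal R$ is uniform on $(0,1)$. Moreover, $T/t$, $U$ and $\xi_T$ are asymptotically independent. Indeed, for large fixed $v_0$, the minimum is attained before $v_0$ with probability close to one. On the other hand, replacing $\mathbf B$ by $\mathbf B_{v_0+\cdot}-\mathbf B_{v_0}$ changes $\xi_T$ by $o_{\mathbb P'}(1)$.

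Fix $\varepsilon>0$. Call $k\in[k_-,k_+]$ *early* if $s_k\le(1-\varepsilon)T$, and *late* otherwise. By the test of Dvoretzky and Erdős (1951),
$$\inf_{v\ge0}\ \mathcal R(v)\log^2(2+v)/(1+\sqrt v)>0\quad\text{almost surely.}$$
Hence (19) gives $\sup_{s\le(1-\varepsilon)T}\phi(s)/R_s=o_{\mathbb P'}(1)$. By Lemma 2, uniformly over early indices,
$$\mathcal C_k=(1+o_{\mathbb P'}(1))(s_k+\Lambda^2R_{s_k}^2).$$
For these indices, $R_{s_k}\ge2$ once $s_k$ exceeds the last time at which $\mathcal R\le2/\varepsilon$. On bounded intervals, $R-\mathcal R\to0$ uniformly and the points $s_k$ become dense. So the minimum of $\mathcal C_k$ over early indices is $\Lambda^2(U^2+o_{\mathbb P'}(1))$, and it is attained at some $s_k=O_{\mathbb P'}(1)$.

Late indices have $\mathcal C_k\ge(1-o(1))s_k$, and indices above $k_+$ have $\mathcal C_k\ge(1-o(1))\Lambda^2$. Compare these three groups with (18), and let $\varepsilon\to0$. Since $U$ has no atoms, the following holds outside an event of vanishing $\mathbb P'$-probability.

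- If $T>\Lambda^2U^2$, then $\widehat k$ is early and $\widehat s=O_{\mathbb P'}(1)$. This case has positive limiting probability only when $\kappa>0$, and then $Y=O_{\mathbb P'}(\log L)=o_{\mathbb P'}(\sqrt t)$.
- If $T<\Lambda^2U^2$, then $\widehat s/T\to1$.

Consider the second case. The processes $z\mapsto T^{-1/2}R_{Tz}$ are tight in $C[0,2]$, so Lemma 2(ii) and (12) give $Y=\int_1^TR_v\,dv/v+o_{\mathbb P'}(\sqrt t)$. Substituting $w=v/(T-v)$ in (19) and using $|\mathcal R-|\mathbf B||\le1$, we find
$$\int_1^T\frac{R_v}v\,dv=\int_{1/(T-1)}^\infty\frac{\mathcal R(Tw)}{w(1+w)^2}\,dw=\sqrt T\,\xi_T+O_{\mathbb P'}(\log t).$$
Altogether,
$$Y=\sqrt T\,\xi_T\,\mathbf 1\{T<\Lambda^2U^2\}+o_{\mathbb P'}(\sqrt t).$$
By (15), $Y\mathbf 1_{G_t}/\sqrt t$ has a bounded fourth moment under $\mathbb P'$, and $\mathbb E[|Y|^q;G_t\setminus G']=o(t^{(q-1)/2})$. Integrating against the density of $T$, with $\mathbb P(U^2>\kappa z)=(1-\sqrt{\kappa z})_+$, proves (17).

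*Step 3: summation.* Sum over $t=\Lambda^2e^{-i}$, $0\le i\le\log\Lambda^2$. The remaining event lies in $\{\sigma\le1\}$ and contributes $O(1)$ by (15). For $q=2$, (16) allows dominated convergence in $i$, and
$$\frac{\mathbb EY^2}\Lambda\to\frac{\mathbb E\xi^2}{\sqrt{2\pi}}\int_0^1(z^{-1/2}-1)\,dz=\frac{\mathbb E\xi^2}{\sqrt{2\pi}} .$$
For $q=1$, the terms are bounded, and they tend to $\mathbb E\xi/\sqrt{2\pi}$ whenever $i\to\infty$ and $t\to\infty$. Hence $\mathbb EY\sim\log(\Lambda^2)\,\mathbb E\xi/\sqrt{2\pi}$. The appendix gives $\mathbb E\xi=\sqrt{2\pi}$ and $\mathbb E\xi^2=1+8\log2$, which proves (13).

Since ${\rm err}(\widehat k)=\gamma_n+b'(L)\log(\tau)\,Y_{\widehat k}$, we obtain
$${\rm Var}\,{\rm err}(\widehat k)\sim\frac{1+8\log2}{\sqrt{2\pi}}\,\rho^2\mu_{-1}(\tau)\log(\tau)\,\frac{b^2(L)}L$$
and
$$\mathbb E\,{\rm err}(\widehat k)^2=\gamma_n^2-(2+o(1))\nu_n\log L .$$
Comparison with Proposition 1 gives both statements. ∎

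**Proof of Proposition 2.** At $k=\lceil n/2\rceil$ we have $D_k\to\infty$. At $k=\lfloor n-n/L\rfloor$ we have $\bar x_k=O(\log(L)/L)$, so $D_k\to-1$. In between, $|D_{k+1}-D_k|\le L^C/n$, so some deterministic $k$ in this range has $|D_k|\le L^C/n$. For this $k$, the empirical variance of the $x_j$ is at least $c/L^2$, and $\max_{j\le k}Z_j=O_{\mathbb P}(L^C)$. Hence
$$\min_{4\le k<n}\widehat A(k)=O_{\mathbb P}(L^C/n).$$

Now fix $\varepsilon>0$ and let $\varepsilon n\le k\le(1-\varepsilon)n$. The bound on $e_j$ in Lemma 1(i) remains valid for $j\le k$, with a constant depending on $\varepsilon$. By strict monotonicity, the terms $w_{jk}(\bar a_j-\bar a_k)$ all have the same sign, and they are bounded away from zero for $k/4\le j\le k/2$. Thus (3) gives $|\widehat b_k|\ge c_\varepsilon$ on $\Omega_n$, while $D_k\to\infty$. So $\widehat A(k)\ge1$ in this range for large $n$.

This remains true for a sequence $\varepsilon_n$ tending slowly to zero. By (11), applied with $N=\lfloor\varepsilon_nn\rfloor$, the minimum of $\widehat A(k)$ over $k\le\varepsilon_nn$ has exact order $1/m\gg L^C/n$ in probability. Hence $\widehat k>(1-\varepsilon_n)n$ with probability tending to one. ∎

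## Appendix

Since $\mathbb E|\mathbf B_w|=\sqrt{8w/\pi}$ and $\int_0^\infty w^{-1/2}(1+w)^{-2}dw=\pi/2$, we have $\mathbb E\xi=\sqrt{2\pi}$.

For $0<r<1$, the Laguerre expansion of the bivariate gamma law (Kibble, 1941) gives $\mathbb E[|\mathbf B_w||\mathbf B_{r^2w}|]=rw\,\psi(r)$, where
$$\psi(r)=\frac8\pi\,{}_2F_1\Big(-\frac12,-\frac12;\frac32;r^2\Big)=\frac2\pi\Big\{3\sqrt{1-r^2}+(1+2r^2)\frac{\arcsin r}r\Big\}.$$
Therefore $\mathbb E\xi^2=4\int_0^1\psi(r)I(r^2)\,dr$, with
$$I(q)=\int_0^\infty\frac{dw}{(1+w)^2(1+qw)^2}=\frac{1-q^2+2q\log q}{(1-q)^3}.$$
The function
$$\Phi(q)=\frac54-\frac3{2(1-q)}-\frac{(1+2q^2)\log q}{2(1-q)^2}$$
satisfies $\Phi(1-)=0$ and $\Phi'(q)=-(1+2q)I(q)/(2q)$. Integrate the arcsine term by parts, and put $q=r^2=\sin^2\varphi$ and $z=\tan\varphi$. Then
$$\frac\pi8\,\mathbb E\xi^2=\int_0^{\pi/2}\{3(1-q)I(q)+\Phi(q)\}\,d\varphi=\Big[\frac{z+3z^3}2\log q+\frac{3z}2+\frac\varphi4\Big]_0^{\pi/2}-\int_0^{\pi/2}\log q\,d\varphi .$$
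The bracket equals $\pi/8$, and the last integral equals $-\pi\log2$. Hence $\mathbb E\xi^2=1+8\log2$.
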